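\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\neck}{\mathcal B}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{\bf On the Heavy Tails of Least-Energy\\ Flow Matching Samplers}
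\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many velocity fields generate the same flow matching (FM) path, and exactly one has the least mean kinetic energy. Lim showed that the source distribution controls the energy tails of the empirical FM sampler, and of equivalent samplers of linear growth. We determine how much of this control survives for the least-energy sampler. Fix a dimension $d\ge2$ and a smooth light-tailed source. Unless the source is an isotropic Gaussian, there is a target in the unit ball for which the total energy $E$ of a least-energy trajectory satisfies
\[
\P(E\ge\lambda)=\lambda^{-d/(d-1)+o(1)} .
\]
No target in the unit ball gives a heavier power law. The result covers every anisotropic Gaussian source, although the ordinary FM sampler on the same path then has an exponential tail. We also locate the finite-sample cutoff. With $N$ independent training points from our target, the power law persists up to $\lambda=N^{1-1/d-o(1)}$. Beyond $N^{1-1/d+o(1)}$, the tail decays faster than any power for every dataset. The lower bound arranges the data as a long circuit with one bottleneck. The upper bound rests on an oscillation estimate that does not depend on the contrast of the density.
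\end{abstract}

\section{Introduction}

A flow-based generative model turns a draw from a simple source distribution into a new sample by solving an ODE. Flow matching (FM) \cite{lipman,rf} first prescribes a path of distributions from the source to the target, and then fits a velocity field to this path. The kinetic energy spent along a trajectory measures the effort needed to produce one sample, and it has been linked to sample quality and to memorization \cite{kpe}.

Lim \cite{lim} studied the upper tail of this energy for empirical FM and traced it to the source. In particular, a Gaussian source gives an exponential bound whose constants depend on the radius of the dataset but not on its size. The same paper stresses that the path does not determine the velocity, since one may add any field whose probability flux is divergence free. The tail bounds extend to such \emph{flux-null} corrections when they grow at most linearly. They fail for a rapid rotation added by hand, which also raises the mean energy.

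This leaves out the representative that \cite[Section 5.2]{lim} singles out as canonical: the one with the \emph{least} mean energy. It is the projection of the FM velocity onto gradient fields. It is also the exact solution of gradient-constrained FM \cite{liu,hcd} and of action matching \cite{am}. Since the projection only removes superfluous circulation, one might expect it to inherit the tail bounds of FM. We show that it does not, and we find the exact extent of the failure.

The paper makes three contributions.
\begin{itemize}
\item For every smooth light-tailed source other than an isotropic Gaussian, we construct one compactly supported target whose least-energy sampler has a power-law energy tail of index $d/(d-1)$ (Theorem~\ref{thm:lower}). An arbitrarily small anisotropy in a Gaussian source is enough.
\item We prove a matching upper bound for all targets in the unit ball (Theorem~\ref{thm:upper}). Markov's inequality gives index $1$, so the gain over Markov is exactly $1/(d-1)$.
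\item For $N$ training points and a sampler stopped at time $T$, put $n=\min\{N^{1/d},(1-T)^{-1}\}$. We show that the power law can persist up to $n^{d-1-o(1)}$, even for i.i.d.\ data, and is always cut off beyond $n^{d-1+o(1)}$.
\end{itemize}

It is known that only isotropic Gaussian sources make the FM velocity a gradient for all targets \cite{gn,lox}. That result says when the projection changes the sampler. Ours says that whenever it can change the sampler at all, it can produce the same extremal tail, however light the source.

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|_p$ for the norm of $L^2(p\,dz)$ when $p$ is a weight. Constants $c,C>0$ may depend on the dimension, the source and auxiliary exponents, but never on the target. All proofs, and a fuller account of earlier work, are in the appendix.

\section{An Electrical Prelude: Least Energy on a Ring}\label{sec:prelude}

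A finite model shows how minimizing a mean can inflate a tail. Give the edges of an oriented cycle masses $p_i>0$ and velocities $v_i$. A divergence-free flux on a cycle is a constant $I$, so the equivalent velocities are $u_i=v_i-I/p_i$. The energy $\sum_ip_iu_i^2$ is least when
\[
I=\Big(\sum_iv_i\Big)\Big/\Big(\sum_i1/p_i\Big).
\]
This is Ohm's law for batteries $v_i$ and conductances $p_i$ in series \cite{ds}.

Take $L$ edges with $p_i=v_i=1$, and one further edge with mass $1/L$ and velocity $0$. Then $I=1/2$, and the energy drops from $L$ to $L/2$. However, the speed on the light edge rises from $0$ to $L/2$. Half of the remaining energy is now carried by a fraction of about $L^{-2}$ of the mass.

This suggests the exponent. At noise level $h$, an insulated ring of $L\approx h^{-d}$ cells fits in the unit ball. A particle crossing a bottleneck of length $h$ at speed $L$ spends energy $Lh\approx h^{1-d}$. The noise level stays of order $h$ for a time of order $h$, during which a fraction $1/L\approx h^d$ of all particles cross. Hence energy $\lambda$ should occur with probability $\lambda^{-d/(d-1)}$.

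The calculation is only a heuristic. In FM the density and the velocity cannot be chosen separately, so batteries need not exist. The circuit also changes with time, which might allow a particle to stay fast for much longer. Propositions~\ref{prop:cell} and~\ref{prop:ceiling} deal with these two points.

\section{Flow Matching and Its Least-Energy Representative}

Fix $d\ge2$. We allow the following sources.

\begin{assumption}[Light-tailed source]\label{ass}
The source has density $K=e^{-V}$ on $\R^d$. The function $V$ is smooth, each of its derivatives grows at most polynomially, and for some $\alpha>0$ we have $x\cdot\nabla V(x)\ge|x|^\alpha$ outside a ball.
\end{assumption}

The assumption is in force throughout. It covers nondegenerate Gaussians, products of logistic densities, densities proportional to $e^{-|x|^4}$, and finite mixtures of these. It implies $K(x)\le Ce^{-c|x|^\alpha}$. We denote the mean of $K$ by $\bar x$.

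{\bf FM.} A \emph{target} is a probability measure $\mu$ on the closed unit ball. For a dataset $D_N=(x^{(1)},\dots,x^{(N)})$ in that ball, the empirical target is $N^{-1}\sum_i\delta_{x^{(i)}}$. Let $X_0\sim K$ and $X_1\sim\mu$ be independent. For $t\in[0,1)$, let $p_t$ be the density of $X_t=(1-t)X_0+tX_1$. The FM velocity is $v_t(z)=\E[X_1-X_0\mid X_t=z]$, and it satisfies $\partial_tp_t+\nabla\cdot(p_tv_t)=0$. For $t>0$,
\begin{equation}\label{eq:v}
v_t(z)=\frac{z-\bar x-\E[X_0-\bar x\mid X_t=z]}{t}.
\end{equation}
For an empirical target this is the closed-form minimizer of \cite[Section 4]{lim}. The variance-floored path used there is a linear time change of ours, with the data dilated by $(1-\sigma_{\min})^{-1}$ and the flow stopped at $T=1-\sigma_{\min}$.

{\bf The least-energy field.} For a smooth positive integrable weight $p$, let $\cG_p$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(p)$. It contains $\nabla\psi$ whenever $\psi\in H^1_{\rm loc}$ and $\nabla\psi\in L^2(p)$. To see this, truncate the values of $\psi$, multiply by a slowly varying cutoff, and mollify. Define
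\[
u_t:=\text{the orthogonal projection of $v_t$ onto }\cG_{p_t}.
\]
Among all fields $u$ with $\nabla\cdot(p_tu)=\nabla\cdot(p_tv_t)$, this is the unique minimizer of $\|u\|_{p_t}$. In particular,
\begin{equation}\label{eq:mean}
\|u_t\|_{p_t}^2\le\|v_t\|_{p_t}^2\le\E(1+|X_0|)^2 .
\end{equation}

\begin{proposition}[Well-posedness]\label{prop:wp}
For $K$-almost every initial point, the ODE $\dot Z_t=u_t(Z_t)$ has a unique solution on $[0,1)$. If $Z_0\sim K$, then $Z_t\sim p_t$ for all $t<1$. The same holds for $v$.
\end{proposition}

For a time interval $I$ and a horizon $T\in(0,1]$, we write
\[
E^u_I=\int_I|u_t(Z_t)|^2dt,\qquad E^u_T=E^u_{[0,T)},
\]
and we define $E_T^v$ in the same way along the flow of $v$. For empirical targets, probabilities and expectations of these energies are conditional on the dataset.

\begin{example}[Isotropic Gaussian source]\label{ex:iso}
If $K=\mathcal N(\bar x,s^2I_d)$, the conditional expectation in \eqref{eq:v} equals $-s^2(1-t)\nabla\log p_t(z)$. Hence $u=v$ for every target, including empirical ones; see \cite{ws,hcd,lox}.
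\end{example}

\section{Energetic Bias of Least-Energy Samplers}

\subsection{Background}

Our benchmark is the FM sampler itself. The Jensen argument of Liu, Gong and Liu \cite{rf} shows that the Gaussian tail bound of \cite{lim} for the integrated energy holds up to the terminal time.

\begin{proposition}[The source controls FM]\label{prop:fm}
For every target and every convex nondecreasing $\Psi:[0,\infty)\to[0,\infty)$,
\[
\E\,\Psi(E^v_1)\le\E\,\Psi\big((1+|X_0|)^2\big).
\]
Thus every moment of $E_1^v$ is bounded uniformly in the target. For any Gaussian source, $\P(E_1^v\ge\lambda)\le Ce^{-c\lambda}$.
\end{proposition}

\subsection{Tail Bounds for the Least-Energy Representative}

Let $\cC(\sigma)$ be the least number of balls of radius $\sigma$ that cover $\supp\mu$. For $\sigma\le1$ we have $\cC(\sigma)\le C\sigma^{-d}$, and $\cC(\sigma)\le N$ for an empirical target. Put $I_\sigma=[1-\sigma,1-\sigma/2]$. The next result limits what a single particle can spend during this window.

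\begin{proposition}[Energy ceiling]\label{prop:ceiling}
For all $\eta,A>0$ there is $C$ such that, for every target, every $\sigma\in(0,1]$ and every $\lambda\ge\max\{2,1/\sigma\}$,
\[
\E\Big(E^u_{I_\sigma}-C\lambda^\eta\,\sigma\,\cC(\sigma)\Big)_+\le C\lambda^{-A}.
\]
\end{proposition}

In the language of Section~\ref{sec:prelude}, $\sigma\cC(\sigma)$ is the voltage obtained by connecting all occupied cells in series. The proposition says that the time dependence of the circuit adds essentially nothing to it. Combining this with \eqref{eq:mean} gives the following bounds.

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $\varepsilon\in(0,1)$ and $A>0$ there is $\lambda_0$ such that the following hold for $\lambda\ge\lambda_0$.
\begin{itemize}
\item[(a)] For every target, $\ \P(E^u_1\ge\lambda)\le\lambda^{-d/(d-1)+\varepsilon}$.
\item[(b)] For a dataset $D_N$ and a horizon $T\in(0,1]$, put
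\begin{equation}\label{eq:n}
n=\min\{N^{1/d},\,(1-T)^{-1}\}.
\end{equation}
If $\lambda\ge n^{d-1+\varepsilon}$, then $\ \P(E^u_T\ge\lambda\mid D_N)\le\lambda^{-A}$.
\end{itemize}
\end{theorem}

\subsection{Matching Lower Bounds}

To build the circuit we need a data pattern that acts as a battery. A nonzero curl is not enough, since its effect could cancel over a period. The following proposition provides a periodic pattern with a net effect. Let $K^1(x)=(x-\bar x)K(x)$, let $\avg{\cdot}$ denote the mean of a periodic function, and set $(\nabla\cdot S)_k=\sum_l\partial_lS_{kl}$.

\begin{proposition}[Periodic batteries]\label{prop:cell}
Suppose that $K$ is not an isotropic Gaussian. There exist a unit vector $e$, a number $\beta>0$, smooth functions $f:\R^d\to[\frac12,\frac32]$ and $\chi:\R^d\to\R$, and a smooth antisymmetric matrix field $S$, with $f,\chi,S$ periodic for a common lattice, such that
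\[
(K*f)\,(\beta e+\nabla\chi)=e+\nabla\cdot S,
\qquad
\kappa:=\big\langle(K^1*f)\cdot(\beta e+\nabla\chi)\big\rangle>0 .
\]
\end{proposition}

We fold a closed wire into a cube and imprint $f$ on the segments that point in direction $e$. We then cut a gap, which is bridged only by the tails of $K$. Placing one such circuit at each scale gives our main result.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that $K$ is not an isotropic Gaussian. There is an absolutely continuous target $\mu_*$ with the following properties.
\begin{itemize}
\item[(a)] For the target $\mu_*$, $\ \P(E^u_1\ge\lambda)=\lambda^{-d/(d-1)+o(1)}$ as $\lambda\to\infty$.
\item[(b)] For every $\varepsilon\in(0,1)$ there is $\lambda_0$ with the following property. Let $D_N$ consist of $N$ i.i.d.\ draws from $\mu_*$, and let $n$ be as in \eqref{eq:n}. With probability at least $1-1/N$,
\[
\P(E^u_T\ge\lambda\mid D_N)\ge\lambda^{-d/(d-1)-\varepsilon}
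\qquad\text{for all $T\in(0,1]$ and }\lambda_0\le\lambda\le n^{d-1-\varepsilon}.
\]
\item[(c)] For the target $\mu_*$, $\ \sup_{t<1}\int|u_t|^qp_t\,dz=\infty$ for every $q>2$.
\end{itemize}
\end{theorem}

Together with Example~\ref{ex:iso}, this is a dichotomy. The worst-case tail is exponentially small for isotropic Gaussian sources, and has index exactly $d/(d-1)$ for all other sources. By part (c), the instantaneous energy then obeys no uniform moment bound of higher order than \eqref{eq:mean}.

The two theorems also determine how the higher moments grow with the sample size.

\begin{corollary}[Worst-case moments]\label{cor}
Suppose that $K$ is not an isotropic Gaussian, and let $r>d/(d-1)$. As $n\to\infty$,
\[
\sup_{D_N}\E\big[(E^u_T)^r\mid D_N\big]=n^{(d-1)r-d+o(1)},
\qquad\text{whereas}\qquad
\sup_{D_N}\E\big[(E^v_T)^r\mid D_N\big]=O(1).
\]
\end{corollary}

For $T=1$, the results say that about one generated sample in $N$ can cost energy $N^{1-1/d}$, up to subpolynomial factors, and that substantially larger energies essentially never occur.

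\section{Conclusion}

Source control of energy tails belongs to the FM velocity, and it does not pass to the canonical gradient velocity of the same path. Replacing $v$ by $u$ keeps every marginal and never increases the mean energy. Yet, for every source in our class except the isotropic Gaussians, it can turn a light tail into a power law of index $d/(d-1)$. This index and the cutoff $\min\{N^{1-1/d},(1-T)^{1-d}\}$ are sharp up to subpolynomial factors. A rule for choosing flux-null corrections that is meant to control individual trajectories must therefore penalize more than the mean energy.

{\bf Limitations.} The dimension is fixed, the $o(1)$ terms decay slowly, and $\mu_*$ is built for the purpose. We make no claim about natural datasets or trained networks. Polynomially tailed sources are not covered, and we do not decide whether the moment of order exactly $d/(d-1)$ is uniformly bounded.

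\appendix
\section*{Appendix}
Appendix~\ref{app:related} places the results in context, and Appendix~\ref{app:proofs} proves them.

\section{Related Work}\label{app:related}

{\bf Kinetic energy of samplers.} The question, the flux-equivalence framework and the source-driven tail bounds come from \cite{lim}. The polynomial tail in Section 5.4 of that paper comes from a freely chosen rotation with superlinear growth. Here the field is determined by the path, and only the data are chosen. Li et al.\ \cite{kpe} relate per-sample energy to sparsity and memorization. We know of no earlier work that determines the worst-case tail of the least-energy representative over bounded targets.

{\bf Gradient constraints and gauge freedom.} The field $u_t$ is the tangent vector of a Wasserstein curve \cite[Chapter 8]{ags}. Hertrich, Chambolle and Delon \cite{hcd} identify it as the solution of the gradient-constrained problem of Liu \cite{liu}, and show that the constraint need not lead to optimal transport. Gribonval and Nikolova \cite{gn} characterize white Gaussian noise through the structure of posterior means. Liu, Olszewski and Xu \cite{lox} use their two-point condition to show that only isotropic Gaussian sources give curl-free FM velocities for all targets. Proposition~\ref{prop:cell} strengthens this obstruction to one that survives periodic averaging. Other uses of marginal-preserving corrections appear in \cite{hp,ok}.

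{\bf Elliptic estimates.} Since Meyers \cite{meyers}, it has been known that the higher integrability of gradients degenerates as the contrast of the coefficients grows. In our setting the coefficient and the forcing are both convolutions of one measure, and the quantity of interest is an integral along trajectories. We borrow the corrector and the antisymmetric flux potential from periodic homogenization \cite{jko}. Lemma~\ref{lem:osc} combines Stampacchia's duality \cite{st} with the truncation argument of Boccardo and Gallou\"et \cite{bg}. It is a continuum form of the fact that a unit electrical current sends at most one unit through any edge of a network.

\section{Proofs of the Results}\label{app:proofs}

\subsection{Auxiliary Estimates}

Let $\cH$ be the Hilbert space of functions $\psi\in H^1_{\rm loc}(\R^d)$ that have mean zero on the unit ball and finite norm $\|\nabla\psi\|_{L^2}$. By the Poincar\'e inequality on dyadic balls, and since $d\ge2$, the mean of $|\psi|$ on $B(0,2^i)$ is at most $C(i+1)\|\nabla\psi\|_{L^2}$. Hence
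\begin{equation}\label{eq:hardy}
\int|\psi|\,(1+|z|)^{-d-1}dz\le C\|\nabla\psi\|_{L^2}.
\end{equation}
Test functions below are shifted by constants so that they lie in $\cH$.

\begin{lemma}\label{lem:osc}
Let $\omega$ be bounded above and below by positive constants. Suppose that it varies by at most a factor $2$ on each cube $Q$ of a grid of side $l$. Let $F\in L^2(\R^d;\R^d)$, and let $\phi\in\cH$ satisfy $\int\omega(\nabla\phi-F)\cdot\nabla\psi=0$ for all $\psi\in\cH$. Then the essential oscillation of $\phi$ satisfies
\[
\osc\phi\le C_d\,l\sum_Q\sup_Q|F| ,
\]
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $f$ be bounded and compactly supported, with $\int f=0$ and $\int|f|\le1$. Let $G\in\cH$ solve $\int\omega\nabla G\cdot\nabla\psi=\int f\psi$ for all $\psi\in\cH$. Testing with the truncation of $G-a$ to $[-k,k]$ gives
\[
\int_{\{|G-a|<k\}}\omega|\nabla G|^2\le k\qquad(a\in\R,\ k>0).
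\]
Fix $Q=z_Q+l[0,1]^d$, let $a$ be a median of $G$ on $Q$, and put
\[
g(y)=(\inf\nolimits_Q\omega)\,l^{d-2}\,\big(G(z_Q+ly)-a\big),\qquad y\in[0,1]^d.
\]
Then $g$ has median zero, and $\int_{\{|g|<k\}}|\nabla g|^2\le k$ for all $k$. Apply the Sobolev--Poincar\'e inequality with exponent $s=2d/(d-1)>2$ to the truncation of $g$. It gives $|\{|g|\ge k\}|\le Ck^{-s/2}$. By Cauchy--Schwarz on $\{|g|<1\}$ and on the sets $\{k\le|g|<2k\}$,
\[
\int|\nabla g|\le1+C\sum_{k=1,2,4,\dots}k^{1/2-s/4}\le C .
\]
Scaling back, $\int_Q\omega|\nabla G|\le Cl$. Therefore
\[
\Big|\int f\phi\Big|=\Big|\int\omega\nabla G\cdot\nabla\phi\Big|=\Big|\int\omega\nabla G\cdot F\Big|\le Cl\sum_Q\sup_Q|F|.
\]
Finally, let $2f$ be the difference of the uniform densities on small balls around two Lebesgue points of $\phi$.
\end{proof}

We next approximate $u_t$ by the gradient of a bounded potential with controlled time derivatives. Fix $\sigma\in(0,1]$ and $0<\delta\le\sigma/4$. Write $a\preceq b$ if $a\le C(\log\frac1\delta)^Cb$, where $C$ may depend on the order of differentiation but not on $\mu,\sigma,\delta$. For $t\in I_\sigma$, put $j_t=p_tv_t$ and $\omega_t=p_t+\delta$. Let $\phi_t\in\cH$ attain
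\[
\mathcal E(\delta):=\min_{\phi\in\cH}\ \|\nabla\phi-v_t\|_{p_t}^2+\delta\|\nabla\phi\|_{L^2}^2 .
\]
Equivalently,
\begin{equation}\label{eq:EL}
\int\omega_t\nabla\phi_t\cdot\nabla\psi=\int j_t\cdot\nabla\psi\qquad\text{for all }\psi\in\cH .
\end{equation}

\begin{lemma}\label{lem:reg}
The function $\phi_t(z)$ is smooth in $(t,z)$. For $t\in I_\sigma$ and $k\ge0$,
\[
\sup|\phi_t|\preceq\sigma\cC(\sigma),\qquad
\|\nabla\phi_t-u_t\|_{p_t}^2\preceq\delta\sigma^{-2d},\qquad
\|\nabla\partial_t^k\phi_t\|_{L^2}\preceq\delta^{-1/2}\sigma^{-k}.
\]
\end{lemma}

\begin{proof}
\emph{Kernel bounds.} With $y=(z-tx)/(1-t)$ we have
\[
p_t(z)=(1-t)^{-d}\!\int K(y)\,\mu(dx),\qquad j_t(z)=(1-t)^{-d}\!\int(x-y)K(y)\,\mu(dx),
\]
and $\partial_ty=(y-x)/(1-t)$. By Assumption~\ref{ass}, for some $b=b(k)$,
\[
H:=\sigma|\nabla p_t|+\sigma^k|\partial_t^kp_t|+\sigma^k|\partial_t^kj_t|\le C\sigma^{-d}\int(1+|y|)^bK(y)\,\mu(dx).
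\]
Since $|z|\le1+|y|$, this gives
\begin{equation}\label{eq:crude}
H\le C\sigma^{-d}(1+|z|)^{-d-1},\qquad\int H\,dz\le C .
\end{equation}
Now split the $\mu$-integral at $|y|=\rho:=(\log\frac1\delta)^{2/\alpha}$. The part with $|y|\le\rho$ is $\preceq p_t$, and it vanishes outside $\mathcal U=\{z:\dist(z,t\supp\mu)\le\sigma\rho\}$. The other part is at most $C\delta^{d+1}(1+|z|)^{-d-1}$. Thus
\begin{equation}\label{eq:env}
H/\omega_t\preceq\Lambda:=\one_{\mathcal U}+\delta^d(1+|z|)^{-d-1},
\qquad\|\Lambda\|_{L^\infty}+\|\Lambda\|_{L^2}\preceq1 .
\end{equation}

\emph{First estimate.} By \eqref{eq:env}, $|\nabla\log\omega_t|\preceq1/\sigma$. So Lemma~\ref{lem:osc} applies with $F=j_t/\omega_t$ and a side $l$ satisfying $\sigma\preceq l\le\sigma$. The set $\mathcal U$ meets $\preceq\cC(\sigma)$ cubes. Hence $\sum_Q\sup_Q\Lambda\preceq\cC(\sigma)+\delta^dl^{-d}\preceq\cC(\sigma)$. The estimate follows, since $|F|\preceq\Lambda$ and $\sup|\phi_t|\le\osc\phi_t$.

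\emph{Second estimate.} As $\phi_t$ is bounded and $\nabla\log\omega_t\in L^2$, we may test \eqref{eq:EL} with $\phi_t/\omega_t$. With $B=\phi_t\nabla\log\omega_t$, this gives $\int(\nabla\phi_t-F)\cdot(\nabla\phi_t-B)=0$. In other words, $\|\nabla\phi_t-\frac{F+B}2\|_{L^2}=\|\frac{F-B}2\|_{L^2}$. Consequently
\[
\|\nabla\phi_t\|_{L^2}\le\|F\|_{L^2}+\|B\|_{L^2}\preceq\cC(\sigma)\le C\sigma^{-d}.
\]
Using $\phi_t$ as a competitor for $\mathcal E(2\delta)$, we get $\mathcal E(2\delta)-\mathcal E(\delta)\preceq\delta\sigma^{-2d}$. By the definition of $\cG_{p_t}$, $\mathcal E(\delta)\to\|u_t-v_t\|_{p_t}^2$ as $\delta\downarrow0$. Sum the increments at $\delta/2,\delta/4,\dots$. Since $\nabla\phi_t\in\cG_{p_t}$, we obtain
\[
\|\nabla\phi_t-u_t\|_{p_t}^2=\|\nabla\phi_t-v_t\|_{p_t}^2-\|u_t-v_t\|_{p_t}^2\le\mathcal E(\delta)-\mathcal E(0+)\preceq\delta\sigma^{-2d}.
\]

\emph{Third estimate.} By \eqref{eq:crude}, the maps $t\mapsto\omega_t\in L^\infty$ and $t\mapsto j_t\in L^2$ are smooth. So is $t\mapsto\phi_t\in\cH$, because $\omega_t\ge\delta$. Interior elliptic regularity, applied to \eqref{eq:EL} and its time derivatives, gives joint smoothness. Differentiate \eqref{eq:EL} $k$ times and test with $\partial_t^k\phi_t$:
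\[
\|\nabla\partial_t^k\phi_t\|_{\omega_t}\le\Big\|\frac{\partial_t^kj_t}{\omega_t}\Big\|_{\omega_t}
+\sum_{i=1}^k\binom ki\Big\|\frac{\partial_t^ip_t}{\omega_t}\Big\|_{L^\infty}\|\nabla\partial_t^{k-i}\phi_t\|_{\omega_t}.
\]
By \eqref{eq:crude} and \eqref{eq:env}, the first term is $\preceq\sigma^{-k}$ and the $L^\infty$ factors are $\preceq\sigma^{-i}$. Induction gives $\|\nabla\partial_t^k\phi_t\|_{\omega_t}\preceq\sigma^{-k}$. It remains to use $\omega_t\ge\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wp}}

\begin{proof}
Fix $T<1$. The field $u_t$ is an $L^2_{\rm loc}$ limit of gradients, so it has a potential $\varphi_t$, which solves $\nabla\cdot(p_t\nabla\varphi_t)=\nabla\cdot j_t$. On compact subsets of $[0,T]\times\R^d$, the data are smooth and $p_t$ is bounded below. Interior estimates and \eqref{eq:mean} therefore bound $u_t$ and all its spatial derivatives on such sets. Letting $\delta\downarrow0$ in Lemma~\ref{lem:reg} shows that $t\mapsto u_t$ is continuous in $L^2_{\rm loc}$. Hence $u$ is jointly continuous.

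We now use \cite[Proposition 8.1.8]{ags}, which states the following. Let a narrowly continuous curve of probability measures $p_t$ solve the continuity equation on $[0,T]$ for a Borel field $u$. Assume that $\int_0^T\!\int|u_t|\,dp_t\,dt<\infty$ and that $\int_0^T(\sup_B|u_t|+\mathrm{Lip}(u_t,B))\,dt<\infty$ for every compact $B$. Then the ODE has a solution on $[0,T]$ for $p_0$-almost every initial point, and its flow pushes $p_0$ to $p_t$. These hypotheses hold for $u$ and for the smooth field $v$. Uniqueness follows from the local Lipschitz bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fm}}

\begin{proof}
Apply Jensen's inequality in time, and then to the conditional expectation that defines $v_t$:
\[
\E\Psi(E_1^v)\le\int_0^1\E\Psi(|v_t(X_t)|^2)\,dt\le\E\Psi(|X_1-X_0|^2)\le\E\Psi\big((1+|X_0|)^2\big).
\]
For a Gaussian source, take $\Psi(s)=e^{cs}$ with $c$ small.
\end{proof}

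\subsection{Proof of Proposition~\ref{prop:ceiling}}

\begin{proof}
Apply Lemma~\ref{lem:reg} with $\delta=\lambda^{-(A+2d+2)}\le\sigma/4$. Let $\Phi=\sup_{t\in I_\sigma}\sup|\phi_t|$, so that $\Phi\preceq\sigma\cC(\sigma)$. We have $|u_t|^2\le2u_t\cdot\nabla\phi_t+|u_t-\nabla\phi_t|^2$. Along a trajectory, $u_t\cdot\nabla\phi_t=\frac d{dt}[\phi_t(Z_t)]-\partial_t\phi_t$. Therefore
\begin{equation}\label{eq:chain}
E^u_{I_\sigma}\le4\Phi+2\int_{I_\sigma}|\partial_t\phi_t|(Z_t)\,dt+\int_{I_\sigma}|u_t-\nabla\phi_t|^2(Z_t)\,dt .
\end{equation}
The last term has expectation $\preceq\delta\sigma^{-2d}\le\lambda^{-A-2}$.

For the middle term we use the Landau--Kolmogorov inequality. On an interval of length $l$, and for $k\ge2$,
\[
\sup|g'|\le C_k\Big(l^{-1}\sup|g|+l^{k-2}\int|g^{(k)}|\Big).
\]
This follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $k$. Apply it to $t\mapsto\phi_t(z)$ on subintervals of $I_\sigma$ of length $l=\frac12\sigma\lambda^{-\eta/2}$. We get
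\[
|\partial_t\phi_t(z)|\le Cl^{-1}\Phi+\Xi(z),\qquad\Xi(z)=Cl^{k-2}\int_{I_\sigma}|\partial_s^k\phi_s(z)|\,ds .
\]
By \eqref{eq:crude}, $p_t\le C\sigma^{-d}(1+|z|)^{-d-1}$. So \eqref{eq:hardy} and Lemma~\ref{lem:reg} give
\[
\E\int_{I_\sigma}\Xi(Z_t)\,dt\preceq\sigma^{2-d}\,l^{k-2}\,\delta^{-1/2}\sigma^{-k}\le\sigma^{-d}\delta^{-1/2}\lambda^{-\eta(k-2)/2}.
\]
The right side is at most $\lambda^{-A-1}$ once $k=k(\eta,A,d)$ is large. The remaining terms in \eqref{eq:chain} are deterministic, and their sum is at most $C\lambda^{\eta/2}\Phi\le C\lambda^\eta\sigma\cC(\sigma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The windows $I_\sigma$ with $\sigma\in\{1,\frac12,\frac14,\dots\}$ cover $[0,1)$. Given $\sigma_*\in(0,1]$, call a window \emph{late} if $\sigma<\sigma_*$ and \emph{early} otherwise. By \eqref{eq:mean} and Markov's inequality, the late windows together contribute at least $\lambda/3$ with probability at most $C\sigma_*/\lambda$.

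(a) Put $\eta=\varepsilon/4$ and $\sigma_*=\lambda^{-(1-2\eta)/(d-1)}\ge1/\lambda$. Apply Proposition~\ref{prop:ceiling} with $A=2$ to the $O(\log\lambda)$ early windows. Their ceilings sum to at most $C\lambda^\eta\sigma_*^{1-d}=C\lambda^{1-\eta}\le\lambda/3$. Their excesses sum to at least $\lambda/3$ with probability at most $C\lambda^{-3}\log\lambda$. Hence, for large $\lambda$,
\[
\P(E_1^u\ge\lambda)\le C\lambda^{-1-(1-2\eta)/(d-1)}+C\lambda^{-3}\log\lambda\le\lambda^{-d/(d-1)+\varepsilon}.
\]

(b) We may assume $A\ge1$. Take $\sigma_*=\lambda^{-A}$. Only windows with $\sigma>1-T$ meet $[0,T)$, and for them
\[
\sigma\cC(\sigma)\le C\min\{N\sigma,\sigma^{1-d}\}\le Cn^{d-1}\le C\lambda^{1-\varepsilon/d}.
\]
Apply Proposition~\ref{prop:ceiling} to the early ones, with $\lambda^A$ in place of $\lambda$ and $\eta=\varepsilon/(2dA)$. Their ceilings sum to $O(\lambda^{1-\varepsilon/(2d)}\log\lambda)$, which is at most $\lambda/3$. Their excesses have total expectation $O(\lambda^{-A}\log\lambda)$. Thus $\P(E_T^u\ge\lambda\mid D_N)\le C\lambda^{-A-1}\log\lambda\le\lambda^{-A}$.
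\end{proof}

\subsection{Proof of Proposition~\ref{prop:cell}}

\begin{proof}
\emph{Reduction.} Let $f$ be smooth and periodic with values in $[\frac12,\frac32]$, and put $q=K*f$. For $e\in\R^d$, let $\chi_e$ be the smooth periodic mean-zero solution of $\nabla\cdot(q(e+\nabla\chi_e))=0$. Define
\[
\mathsf Ae=\avg{q(e+\nabla\chi_e)},\qquad\kappa_f(e)=\avg{(K^1*f)\cdot(e+\nabla\chi_e)}.
\]
Both are linear in $e$. Since $e'\cdot\mathsf Ae=\avg{q(e'+\nabla\chi_{e'})\cdot(e+\nabla\chi_e)}$, the matrix $\mathsf A$ is symmetric and positive definite.

Suppose that $\kappa_f\not\equiv0$. Then $\kappa_f(e)>0$ for some unit eigenvector $e$ of $\mathsf A$, say $\mathsf Ae=e/\beta$. Put $\chi=\beta\chi_e$. The field $B=q(\beta e+\nabla\chi)-e$ is periodic, divergence free and of mean zero. So $B=\nabla\cdot S$ with $S_{kl}=\Delta^{-1}(\partial_lB_k-\partial_kB_l)$, and the proposition follows.

It remains to assume that $\kappa_f\equiv0$ for all lattices and all such $f$, and to deduce that $K$ is an isotropic Gaussian.

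\emph{Expansion.} Let $\hat k(\xi)=\E e^{-i\xi\cdot(X_0-\bar x)}$. On a small ball around $0$ it has a smooth logarithm. For $\xi\ne0$ in this ball, set
\[
\gamma(\xi)=\frac{\xi\cdot\nabla\log\hat k(\xi)}{|\xi|^2},\qquad\text{so that}\quad\gamma(-\xi)=\overline{\gamma(\xi)} .
\]
Let $Q=\sum_\xi c_\xi e^{i\xi\cdot z}$ be a real periodic trigonometric polynomial whose frequencies are nonzero and lie in the ball. For small real $s$, choose a trigonometric polynomial $f$ with $K*f=1+sQ$. As $\int K^1=0$,
\[
K^1*f=s\sum_\xi i\nabla\log\hat k(\xi)\,c_\xi e^{i\xi\cdot z}.
\]
Let $\Pi$ be the orthogonal projection onto gradients of periodic functions. Its symbol is $\xi\xi^\top/|\xi|^2$. Hence $\Pi(K^1*f)=sH$, where $H=\sum_\xi i\gamma(\xi)\,\xi\,c_\xi e^{i\xi\cdot z}$.

The equation for $\chi_e$ reads $\nabla\chi_e=-s\Pi(Q(e+\nabla\chi_e))$. Its Neumann series gives
\[
\kappa_f(e)=s\avg{H\cdot\nabla\chi_e}=-s^2\avg{H\cdot Qe}+s^3\avg{H\cdot Q\,\Pi(Qe)}+O(s^4).
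\]
Both coefficients must vanish.

\emph{Second order.} For $Q=2\cos(\xi\cdot z)$ we get $\avg{H\cdot Qe}=-2(\xi\cdot e)\operatorname{Im}\gamma(\xi)$. So $\gamma$ is real and even.

\emph{Third order.} Take small, linearly independent $\xi_1,\xi_2$, and put $\xi_3=-\xi_1-\xi_2$. Let $Q=2\operatorname{Re}\sum_{j=1}^3c_je^{i\xi_j\cdot z}$ with $c_1c_2c_3=-i$. The only triples of frequencies with sum zero are the permutations of $\pm(\xi_1,\xi_2,\xi_3)$. Write $\Pi_k=\xi_k\xi_k^\top/|\xi_k|^2$ and $b=\sum_j\gamma(\xi_j)\xi_j$. Then, for all $e$,
\[
0=\avg{H\cdot Q\,\Pi(Qe)}=2e\cdot\sum_{j\ne k}\gamma(\xi_j)\Pi_k\xi_j=2e\cdot(\Pi_1+\Pi_2+\Pi_3-I)b .
\]
Let $\theta_1,\theta_2,\theta_3$ be the angles of the triangle with sides $\xi_1,\xi_2,\xi_3$. On the plane of this triangle, $\sum_k\Pi_k$ has trace $3$. By the Cauchy--Binet formula, its determinant is $\sum_k\sin^2\theta_k$. On that plane, therefore,
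\[
\det\Big(\sum_k\Pi_k-I\Big)=\sum_k\sin^2\theta_k-2=2\cos\theta_1\cos\theta_2\cos\theta_3 .
\]
Unless the triangle has a right angle, we conclude that $b=0$. Since
\[
b=(\gamma(\xi_1)-\gamma(\xi_3))\xi_1+(\gamma(\xi_2)-\gamma(\xi_3))\xi_2,
\]
this gives $\gamma(\xi_1)=\gamma(\xi_2)$. Such pairs are dense, so $\gamma$ is constant near $0$ by continuity.

Integrating along rays gives $\hat k(\xi)=e^{\gamma|\xi|^2/2}$ near $0$. Thus $\gamma<0$, and $X_0-\bar x$ has the moments of $\mathcal N(0,-\gamma I_d)$. A Gaussian law is determined by its moments, so $K$ is an isotropic Gaussian.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $e,\beta,f,\chi,S,\kappa$ from Proposition~\ref{prop:cell}, and choose orthonormal coordinates whose first vector is $e$. We first build one circuit, in units where the noise has scale one. For a large even integer $m$, put
\[
L=m^d,\qquad R=\big\lceil e^{\sqrt{\log m}}\big\rceil,\qquad w=R^3,\qquad\ell=R^5,\qquad M=L\ell(2w)^{d-1}.
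\]
Then $R=m^{o(1)}$, and $R$ eventually exceeds every power of $\log m$. We write $a\lesssim b$ if $a\le R^Cb$ for large $m$. A quantity is \emph{negligible} if it is $O(L^{-A})$ for every $A$.

Let $K_\tau(x)=\tau^{-d}K(x/\tau)$ for $\tau\in[1,1+1/R]$, and let $\rho=(\log L)^{2/\alpha}$. If $|x'-x|\le2/R$, Assumption~\ref{ass} gives, uniformly,
\begin{equation}\label{eq:K}
\begin{aligned}
&K_\tau(x')=(1+o(1))K(x)&&\text{if }|x|\le\rho,\\
&K(x)\text{ and }(1+|x'|)K_\tau(x')\text{ are negligible}&&\text{if }|x|>\rho .
\end{aligned}
\end{equation}

{\bf The wire.} The grid $\{1,\dots,m\}^d$ has a Hamiltonian cycle with at least $L/4$ steps in direction $e$. Indeed, order the rows parallel to $e$ along a Hamiltonian path of $\{1,\dots,m\}^{d-1}$. Traverse positions $2,\dots,m$ of the rows in alternating directions, and return through position $1$.

Dilate this cycle by $\ell$. Denote its vertices by $a_0,\dots,a_L=a_0$, its edges by $\Gamma_i=[a_{i-1},a_i]$, and their unit directions by $b_i$. Put $s_i(y)=(y-a_{i-1})\cdot b_i$. An edge is \emph{active} if $b_i=e$. Number the edges so that $\Gamma_L$ is not active, and set
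\[
\Gamma=\Gamma_1\cup\dots\cup\Gamma_{L-1},\qquad W=\Gamma+[-w,w]^d,\qquad\cT_i=\Gamma_i+[-3w,3w]^d .
\]
Two tubes $\cT_i$ meet only if their edges are consecutive. They then meet in the cube of side $6w$ around the common vertex.

Let $f^\sharp=f$ on the boxes $\Gamma_i+[-w,w]^d$ of active edges, and $f^\sharp=1$ on the rest of $W$. Divide $W$ into cubes of side $1/R$. At the center $y$ of each cube, place $\lceil Rf^\sharp(y)\rceil$ points.

{\bf The gap.} The function $D\mapsto\max_x\min\{K(x),K(x-Db_L)\}$ is continuous. It exceeds $1/L$ at $D=0$ and is negligible for $D>2\rho$. Let $D\le2\rho$ be the largest value at which it equals $1/L$, and let $x_0$ attain the maximum there. Note that $|x_0|\le\rho$.

Let $c_+$ and $c_-=c_++Db_L$ be the points of $\Gamma_L$ at distance $D/2$ from its midpoint. Add the \emph{leads}
\[
S_+=\Gamma_L\cap\{c_+-kb_L:k=0,1,\dots\},\qquad S_-=\Gamma_L\cap\{c_-+kb_L:k=0,1,\dots\}.
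\]
By the maximality of $D$, the functions $k_\pm(y)=\max_{a\in S_\pm}K(y-a)$ satisfy
\begin{equation}\label{eq:gap}
\min\{k_+,k_-\}\le1/L\quad\text{everywhere}.
\end{equation}
Let $\cD_m$ be the multiset of all wire and lead points. Let $\nu_0$ give mass $R^{-d-1}$ to each of them. Then $\nu_0(\R^d)$ is comparable to $M$, and $\#\cD_m=m^{d+o(1)}$.

We need some room to perturb $\nu_0$. Call a measure $\nu=\sum_{a\in\cD_m}\nu_a+\nu'$ \emph{admissible} if:
\begin{itemize}
\item each $\nu_a\ge0$ is supported within distance $1/R$ of $a$, and its mass lies between $(1-1/R)R^{-d-1}$ and $(1+1/R)R^{-d-1}$;
\item $\nu'\ge0$ is supported at distance at least $\ell$ from the cycle;
\item $\nu(\R^d)\le R\,\nu_0(\R^d)$.
\end{itemize}
For admissible $\nu$ and $\tau\in[1,1+1/R]$, define
\[
P=K_\tau*\nu,\qquad g(y)=\frac1{P(y)}\int\Big(\frac{y-a}\tau-\bar x\Big)K_\tau(y-a)\,\nu(da),
\]
and let $U=\nabla\varphi$ be the projection of $g$ onto $\cG_P$. It is smooth by elliptic regularity. Jensen's inequality gives
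\begin{equation}\label{eq:energy}
\|U\|_P^2+\|U-g\|_P^2=\|g\|_P^2\le C\nu(\R^d)\le CRM .
\end{equation}

The next lemma is the continuum version of the ring in Section~\ref{sec:prelude}.

\begin{lemma}[Concentration in the bottleneck]\label{lem:static}
For large even $m$ there is a closed set $\neck\subset\cT_L$, with closed $1/R$-neighborhood $\neck'$, such that for all admissible $\nu$ and all $\tau\in[1,1+1/R]$,
\[
\int_{\neck'}P\lesssim\frac1L,\qquad\int_{\neck}|U|^2P\gtrsim L .
\]
\end{lemma}

\begin{proof}
Put $P^0=K*\nu_0$. By \eqref{eq:K}, both $P$ and $Pg$ are negligible at distance at least $R$ from $\supp\nu$. Also by \eqref{eq:K}, for $y\in\cT_L$ and $|y'-y|\le1/R$,
\begin{equation}\label{eq:cmp}
\tfrac12P^0(y)-L^{-2}\le P(y')\le2P^0(y)+L^{-2},\qquad|Pg|(y)\le RP(y)+L^{-2}.
\end{equation}
For a constant $C_1\ge6$, to be fixed at the end, let
\[
\neck=\{y\in\cT_L:P^0(y)\le R^{C_1}/L\},\qquad\mathfrak e=\int_\neck|U|^2P .
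\]
The first claim follows from \eqref{eq:cmp} and $|\neck'|\lesssim1$. In Steps 1--5, the implicit exponents do not depend on $C_1$.

\emph{Step 1: the density along the wire.} For $i<L$, let $G_i$ be the box on which $5w\le s_i\le\ell-5w$ and all transverse coordinates, measured from $\Gamma_i$, are at most $w-R$ in absolute value. Put $G=\bigcup_{i<L}G_i$ and $W^+=\Gamma+[-2w,2w]^d$.

Within distance $R$ of $G_i$, the profile $f^\sharp$ equals $f$ if $\Gamma_i$ is active, and equals $1$ otherwise. Since $K$ and $K^1$ are Schwartz functions, a Riemann sum estimate gives, on $G_i$,
\begin{equation}\label{eq:bulk}
(P,\,Pg)=O(1/R)+\begin{cases}(K*f,\ K^1*f)&\text{if $\Gamma_i$ is active},\\(1,\,0)&\text{otherwise}.\end{cases}
\end{equation}
Every point of $W$ lies in a unit cube contained in $W$, so $P\ge c$ on $W$. Also $P\le C$ on $W^+$. The part of $W^+\setminus G$ within distance $R$ of $\supp\nu$ has volume at most $CL(\ell Rw^{d-2}+w^d)\le CM/R^2$. Hence
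\begin{equation}\label{eq:edge}
\int_{W^+\setminus G}P\le CM/R^2 .
\end{equation}

\emph{Step 2: a test current.} Choose smooth cutoffs $0\le\zeta_i\le1$ that equal $1$ on $G_i$, vanish at distance $1$ from $G_i$, and satisfy $|\nabla\zeta_i|\le C$. Define
\[
J(y)=\frac1{2w}\sum_{i<L}b_i\cdot\operatorname{length}\big(\Gamma_i\cap(y+[-w,w]^d)\big)+\sum_{i\text{ active}}\nabla\cdot(\zeta_iS)(y).
\]
This field is supported in $W$ and satisfies $|J|\le C$. On $G_i$ it equals $e+\nabla\cdot S$ if $\Gamma_i$ is active, and $b_i$ otherwise.

The second sum integrates to zero against $\nabla\varphi$, by antisymmetry. The first sum is a superposition of translates of the oriented curve $\Gamma$. Let $Q_+=a_{L-1}+[-w,w]^d$ and $Q_-=a_0+[-w,w]^d$, and let $\varphi_\pm$ be the means of $\varphi$ on these cubes. Integrating along each translate gives
\begin{equation}\label{eq:volt}
\int J\cdot U=(2w)^{d-1}(\varphi_+-\varphi_-).
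\end{equation}

\emph{Step 3: a test potential.} We construct a function that rises along the wire and falls across the gap. Let $\beta_i=\beta$ for active edges and $\beta_i=1$ otherwise. Put $\Theta_i=(\ell-8w)\sum_{k\le i}\beta_k$, with $\Theta_0=0$. For $i<L$, define on $\cT_i$
\[
\theta_0=\Theta_{i-1}+\beta_i\min\{(s_i-4w)_+,\ \ell-8w\}.
\]
For the last tube, let
\[
A_+=\{k_+\ge4/L\}\cup\{s_L\le\ell/4\},\qquad A_-=\{k_-\ge4/L\}\cup\{s_L\ge3\ell/4\}.
\]
By \eqref{eq:K}, the set $\{k_\pm\ge4/L\}$ lies within distance $\rho$ of $S_\pm$, and $k_\pm\ge2/L$ on its $1/R$-neighborhood. Together with \eqref{eq:gap}, this gives $\dist(A_+,A_-)\ge1/R$. Define on $\cT_L$
\[
\theta_0=\Theta_{L-1}\min\{1,\ R\dist(\cdot,A_-)\}.
\]
This function equals $\Theta_{L-1}$ on $A_+$ and $0$ on $A_-$. All the definitions agree where tubes overlap.

Let $\zeta$ be a $1$-Lipschitz cutoff that equals $1$ on $(\Gamma\cup\Gamma_L)+[-2w,2w]^d$ and vanishes outside $\bigcup_i\cT_i$. Set
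\[
\theta=\zeta\theta_0+\sum_{i\text{ active}}\zeta_i\chi .
\]
Then $\theta$ is Lipschitz and compactly supported. We have $|\nabla\theta|\lesssim L$ everywhere and $|\nabla\theta|\le C$ on $W^+$. On $G_i$, its gradient is $\beta e+\nabla\chi$ if $\Gamma_i$ is active, and $b_i$ otherwise.

\emph{Step 4: Kirchhoff's law.} By Proposition~\ref{prop:cell} and \eqref{eq:bulk}, $|J-P\nabla\theta|\le C/R$ on $G$. On $W^+\setminus G$ we have $|J-P\nabla\theta|\le CP$. So \eqref{eq:edge} gives $\int_{W^+}|J-P\nabla\theta|^2/P\le CM/R^2$. By Cauchy--Schwarz, \eqref{eq:energy} and \eqref{eq:volt},
\begin{equation}\label{eq:k1}
\int_{W^+}PU\cdot\nabla\theta=(2w)^{d-1}(\varphi_+-\varphi_-)+O(MR^{-1/2}).
\end{equation}
In the same way, $\int_{W^+\setminus G}P|g||\nabla\theta|=O(MR^{-1/2})$. There are at least $L/4$ active boxes $G_i$. Each has volume $(1-o(1))M/L$, and all its side lengths tend to infinity. By \eqref{eq:bulk} and periodic averaging,
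\begin{equation}\label{eq:k2}
\int_{W^+}Pg\cdot\nabla\theta\ge(\kappa/4-o(1))M .
\end{equation}
Let $\Omega=(\Gamma_L+[-2w,2w]^d)\setminus(A_+\cup A_-)$, which is disjoint from $W^+$. Outside $W^+\cup\Omega$, up to a null set, $\nabla\theta$ is nonzero only at points of $\bigcup_i\cT_i$ at distance at least $R$ from $\supp\nu$. By Cauchy--Schwarz, these points contribute a negligible amount to the identity $\int P(U-g)\cdot\nabla\theta=0$. Inserting \eqref{eq:k1} and \eqref{eq:k2} into this identity, we obtain for large $m$
\begin{equation}\label{eq:kirchhoff}
(2w)^{d-1}(\varphi_+-\varphi_-)+\int_\Omega P(U-g)\cdot\nabla\theta\ \ge\ \kappa M/5\ \ge\ L .
\end{equation}
So either the voltage across the gap or the current through it is large.

\emph{Step 5: both alternatives cost energy in $\neck$.} The set $\Omega$ is at distance more than $R$ from $W$, and $k_\pm<4/L$ on it. Hence $P^0\le9\ell/L$ on $\Omega$, and so $\Omega\subset\neck$. By \eqref{eq:cmp}, both $P$ and $|Pg|$ are $\lesssim1/L$ on $\Omega$. Since $|\Omega|\lesssim1$ and $|\nabla\theta|\lesssim L$,
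\begin{equation}\label{eq:cur}
\Big|\int_\Omega P(U-g)\cdot\nabla\theta\Big|\lesssim\sqrt{L\mathfrak e}+1 .
\end{equation}
For the voltage, consider the polygonal path with vertices $a_{L-1},\,c_+,\,c_++x_0,\,c_-,\,a_0$. Its first and last segments stay within distance $1$ of the leads. By Assumption~\ref{ass}, $K$ decreases along rays outside a fixed ball, so $K(sx)\ge\min\{K(x),c\}$ for $s\in[0,1]$. Therefore $K(\cdot-c_+)\ge1/L$ on the second segment, and $K(\cdot-c_-)\ge1/L$ on the third. It follows that $P^0\ge R^{-d-1}/L$ on the whole path.

Let $Y\subset\cT_L$ be the union of $Q_+$, $Q_-$ and the $1/R$-neighborhood of the path. By \eqref{eq:cmp} and Step 1, $P\gtrsim1/L$ on $Y$, and $P\ge R^{C_1}/(3L)$ on $Y\setminus\neck$.

The $L^1$ Poincar\'e inequality on $Q_\pm$ shows that $\varphi_\pm$ differs from the mean of $\varphi$ on the central ball of radius $1/R$ by at most $CR^dw\int_{Q_\pm}|U|$. Sliding this ball along the path changes the mean by at most $CR^d\ell\int_Y|U|$. Thus $|\varphi_+-\varphi_-|\lesssim\int_Y|U|$. Apply Cauchy--Schwarz separately on $Y\cap\neck$ and $Y\setminus\neck$, and use \eqref{eq:energy} on the latter:
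\begin{equation}\label{eq:vol}
|\varphi_+-\varphi_-|\lesssim\sqrt{L\mathfrak e}+R^{-C_1/2}L .
\end{equation}
By \eqref{eq:kirchhoff}, \eqref{eq:cur} and \eqref{eq:vol},
\[
L\le R^{C_0}\big(\sqrt{L\mathfrak e}+R^{-C_1/2}L+1\big),
\]
where $C_0$ does not depend on $C_1$. Choosing $C_1=2C_0+6$ gives $\mathfrak e\gtrsim L$.
\end{proof}

We now pass from fixed times to trajectories. Put $h=1/(mR^6)$. After multiplication by $h$, the $\ell$-neighborhood of the cycle lies in $B(0,C/R)$.

\begin{lemma}[Expensive trajectories]\label{lem:dyn}
Let $\eta\in(0,1)$, and let $m\ge m_0(\eta)$ be even. Let $\mu$ be a target such that, for some $x_*$ in the unit ball, the law of $(X_1-x_*)/h$ is a multiple of an admissible measure $\nu$. Then
\[
\P\big(E^u_T\ge m^{d-1-\eta}\big)\ge m^{-d-\eta}\qquad\text{whenever }T\ge1-m^{-1-\eta}.
\]
\end{lemma}

\begin{proof}
Let $\tau=(1-t)/(th)$, and let $I$ be the interval of times at which $1\le\tau\le1+1/R$. Its length is comparable to $h/R$, and $h/2\le1-t\le2h$ on $I$. In particular $I\subset[0,T)$.

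For $t\in I$, the variable $y_t=(Z_t/t-x_*)/h$ has the law of $(X_1-x_*)/h+\tau X_0$. Its density is $P/\nu(\R^d)$, where $L\le\nu(\R^d)\lesssim L$. Projection onto gradients commutes with translations and dilations, and $z-\bar x$ belongs to $\cG_{p_t}$. So \eqref{eq:v} gives, with $U$ taken at the current value of $\tau$,
\[
u_t(Z_t)=\frac{Z_t-\bar x-U(y_t)}t,\qquad\dot y_t=-\frac{\bar x+U(y_t)}{t^2h}.
\]
By \eqref{eq:energy}, $\E|\dot y_t|^2\le Ch^{-2}$. If $y_t\in\neck$, then $|Z_t|\le2$, and hence $|u_t(Z_t)|^2\ge\frac12|U(y_t)|^2-C$. Lemma~\ref{lem:static} now yields
\begin{equation}\label{eq:euler}
\P(y_t\in\neck')\lesssim L^{-2},\qquad\E\big[|u_t(Z_t)|^2\one_{\{y_t\in\neck\}}\big]\gtrsim1\qquad(t\in I).
\end{equation}

Let $\mathcal A$ be the event that $y_t\in\neck$ for some $t\in I$, and let $t_0=\min I$. On $\mathcal A$, either $y_{t_0}\in\neck'$, or the trajectory travels a distance at least $1/R$ inside $\neck'$. By Markov's inequality and Cauchy--Schwarz,
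\[
\P(\mathcal A)\le\P(y_{t_0}\in\neck')+R\int_I\E\big[|\dot y_t|\one_{\{y_t\in\neck'\}}\big]dt\lesssim L^{-2}+\frac{|I|}{hL}\lesssim m^{-d}.
\]
On the other hand, integrating \eqref{eq:euler} over $I$ gives $\E[E^u_I\one_{\mathcal A}]\gtrsim m^{-1}$.

The interval $I$ is covered by $I_h$ and $I_{2h}$. For these two windows, $\sigma\cC(\sigma)\lesssim m^{d-1}$. Proposition~\ref{prop:ceiling}, with $\lambda=m^2$, $A=1$ and $\eta/8$ in place of $\eta$, gives $\E(E^u_I-m^{d-1+\eta/2})_+\le Cm^{-2}$. Take expectations in the pointwise inequality
\[
E^u_I\one_{\mathcal A}\le m^{d-1-\eta}\one_{\mathcal A}+m^{d-1+\eta/2}\one_{\{E^u_I\ge m^{d-1-\eta}\}}+\big(E^u_I-m^{d-1+\eta/2}\big)_+ .
\]
The left side has expectation at least $m^{-1-o(1)}$. The first and last terms on the right contribute at most $m^{-1-\eta+o(1)}$. Therefore $\P(E_I^u\ge m^{d-1-\eta})\ge m^{-d-\eta/2-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
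Let $m_k=2^k$, with corresponding parameters $R_k$ and $h_k$, and put $x_k=e/k$. The numbers $R_k$ grow faster than every power of $k$. So we can fix $k_0\ge2$ such that, for $k\ge k_0$, we have $R_k\ge k^2$ and the balls $B(x_k,R_k^{-1/2})$ are disjoint and lie in the unit ball. Enlarging $k_0$, we may also assume that the $k$th ball contains the image of the $\ell$-neighborhood of the $k$th cycle under $y\mapsto x_k+h_ky$. Let $(\pi_k)_{k\ge k_0}$ be the probability weights proportional to $k^{-2}$. Then $\pi_k\ge k^{-2}\ge1/R_k$.

Define $\mu_*$ by the following sampling rule. Draw a label $(k,a)$, where $k$ has law $(\pi_k)$ and $a$ is a uniformly chosen element of the multiset $\cD_{m_k}$. Then draw a uniform point of $B(x_k+h_ka,\,h_k/R_k)$. This target is absolutely continuous. For every $k\ge k_0$ it satisfies the admissibility hypothesis of Lemma~\ref{lem:dyn}, with $m=m_k$ and $x_*=x_k$. Indeed, it suffices to multiply the rescaled law by $\nu_0(\R^d)/\pi_k$.

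(a) Fix $\varepsilon\in(0,1)$ and take $\eta>0$ small. For large $\lambda$, let $k$ be the least index with $m_k^{d-1-\eta}\ge\lambda$. Then $m_k\le2\lambda^{1/(d-1-\eta)}$. If $\eta$ is small enough in terms of $\varepsilon$ and $d$, Lemma~\ref{lem:dyn} gives
\begin{equation}\label{eq:final}
\P(E_T^u\ge\lambda)\ge m_k^{-d-\eta}\ge\lambda^{-d/(d-1)-\varepsilon}\qquad\text{for }T\ge1-m_k^{-1-\eta}.
\end{equation}
Take $T=1$. The matching upper bound is Theorem~\ref{thm:upper}(a).

(b) Put $\varepsilon'=\varepsilon/(2d)$, and consider the labels $(k,a)$ with $m_k^d\le N^{1-\varepsilon'}$. For large $N$ there are at most $N$ of them. Each has expected count at least $N^{\varepsilon'-o(1)}$ in the sample, and $R_k\le N^{o(1)}$. By the Chernoff bound, for $N\ge N_0(\varepsilon)$ and with probability at least $1-1/N$, each of these counts has relative error at most $1/R_k$. On this event, the empirical target satisfies the admissibility hypothesis of Lemma~\ref{lem:dyn} for all such $k$.

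Let $\lambda_0\le\lambda\le n^{d-1-\varepsilon}$, and choose $k$ as in (a). If $\eta$ is small and $\lambda_0$ is large, then
\[
m_k\le2n^{(d-1-\varepsilon)/(d-1-\eta)}\le n^{1-\varepsilon'}\qquad\text{and}\qquad m_k^{1+\eta}\le n .
\]
The first inequality gives $m_k^d\le N^{1-\varepsilon'}$. The second gives $T\ge1-1/n\ge1-m_k^{-1-\eta}$. So \eqref{eq:final} holds for the empirical target. Taking $\lambda_0>N_0$ makes the range of $\lambda$ empty when $N<N_0$.

(c) Let $q>2$. By \eqref{eq:euler} and H\"older's inequality, $\int|u_t|^qp_t\gtrsim L^{q-2}$ for $t$ in the interval $I$ of the $k$th circuit, where $L=m_k^d$. Let $k\to\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Integrate $r\lambda^{r-1}\P(E_T^u\ge\lambda\mid D_N)$ over $\lambda>0$. Use Theorem~\ref{thm:upper}(a) up to $n^{d-1+\varepsilon}$, and Theorem~\ref{thm:upper}(b) with $A=r+1$ beyond it. This gives
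\[
\E[(E_T^u)^r\mid D_N]\le Cn^{(d-1+\varepsilon)(r-d/(d-1)+\varepsilon)} .
\]
Theorem~\ref{thm:lower}(b), at $\lambda=n^{d-1-\varepsilon}$, provides a dataset for which this moment is at least $n^{(d-1-\varepsilon)(r-d/(d-1)-\varepsilon)}$. Since $\varepsilon$ is arbitrary, the first claim follows. The second is Proposition~\ref{prop:fm} with $\Psi(s)=s^r$.
\end{proof}

\end{document}
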